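# Necessary and Sufficient Regularity for Universal Reservoir Computing without Chaos

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether one fixed differential equation of finite dimension can be a universal reservoir, that is, approximate every target system with any precision when only a static readout is trained. Sugiura et al. proved that a reservoir that is universal for the worst-case error has dense discontinuities, and they inferred that universality can be approached only with chaos. We show that neither discontinuity nor chaos is needed once an arbitrarily small probability of failure is allowed. We construct a four-dimensional system of two coupled oscillators that is well posed, is Lyapunov stable, and has fading memory. When its two initial phases are random, it is universal uniformly over all inputs and for arbitrarily long times. For each input, its state determines the entire input history with probability one. Its vector field is Lipschitz continuous up to a logarithmic factor. We also prove that no Lipschitz system of finite dimension, chaotic or not, is universal in this sense. Hence, a universal system with Hölder exponent $\alpha$ exists if and only if $\alpha<1$.

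**Keywords:** reservoir computing; universal approximation; fading memory; nonlinear dynamical system

**MSC:** 37C60; 41A65; 93C15

## 1. Introduction

Reservoir computing (RC) models a dynamical system by a fixed system, the "reservoir," followed by a trained static function, the "readout" [1,2]. Because the reservoir is never adjusted, the basic theoretical question is how much a single reservoir can do.

Most universality theorems concern families of reservoirs. Linear systems with polynomial readouts [3], echo state networks with deterministic or stochastic inputs [4,5], and continuous-time recurrent networks [6] are universal, but their dimension grows as the error decreases. The single device studied in [7] similarly uses a growing number of field modes.

Sugiura, Ariizumi, Asai, and Azuma studied one reservoir of fixed dimension. They introduced a separation condition for universality [8] and satisfied it with an abstract functional obtained from a space-filling curve [9]. In [10], they proved that universality is equivalent to the existence of a uniformly continuous left inverse and that it forces dense discontinuities. Roig et al. [11] extended the equivalence to discrete time and found numerically that separation is best near marginal stability.

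Three issues remain after [10]. First, no differential equation whose solutions depend continuously on the input can have such discontinuities, so it is unclear whether a well-posed system can be universal in any reasonable sense. Second, the authors of [10] infer that chaos is necessary to achieve or approach universality, but this is an interpretation and not a theorem. Third, they leave the stochastic form of universality undefined.

In this paper, we address the three issues together. We let the initial state be random and allow the approximation to fail with probability $\varepsilon$. We keep the worst case over inputs and unbounded times, and we assume nothing about input statistics. We prove that a stable system of two oscillators is universal in this sense. The same system works for every bound on the size and speed of the input, and its dimension is four regardless of the number of input channels. For weakly mixing inputs, it is also universal in time average from a deterministic initial state. We know of no earlier universality theorem for a single well-posed differential equation of finite dimension.

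We also identify what prevents universality. A universal vector field cannot be Lipschitz continuous, although it can miss this property by only a squared logarithm. In particular, no smooth chaotic system of finite dimension is universal, even in probability.

Allowing a null set of exceptions is known to reduce the dimension needed to embed a finite-dimensional system [12]. Here, it reduces an infinite dimension to four. Our construction borrows shifted grids and storage at separated scales from Kolmogorov's superposition theorem [13], clocked copying between two variables from Branicky [14], random codebooks from Shannon [15], and return-time towers from Kakutani [16]. The new difficulty is that infinitely many scales must be recorded causally in the same two variables, while motion at each scale destroys what is stored at the finer scales.

Section 2 gives the definitions. Section 3 states the main result and constructs the reservoir. Section 4 proves the converse. Table 1 lists the main symbols.

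**Table 1.** Main symbols.

| Symbol | Meaning |
|---|---|
| $V^{\rm res}$, $V$ | Inputs of finite length and of infinite length |
| $\lambda(v)$ | Length of the input $v$ |
| $f(x_0,v)$ | State reached from $x_0$ under $v$ |
| $\mathbb T$, $\langle z\rangle$ | $\mathbb R/\mathbb Z$, and the distance from $z$ to $\mathbb Z$ |
| $\theta\in\mathbb T^2$, $y\in\mathbb R^2$ | Phases and amplitude deviations of the oscillators |
| $Y^\psi(\theta,v)$ | Final value of $y$ for the field $\psi$ and the final phase $\theta$ |

## 2. Preliminary

We use the input space of [8,10]. Let $A\subset\mathbb R^n$ be a compact convex set with more than one point, and let $K>0$. Let $V$ be the set of $K$-Lipschitz functions $v:(-\infty,0]\to A$. Let $V^{\rm res}$ be the set of their restrictions to the intervals $[-t,0]$, $t\ge0$. We write $\lambda(v)\in[0,\infty]$ for the length of the domain of $v$, and we set

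$$d(v,v')=\sup_{\sigma}\,w(-\sigma)\|v(\sigma)-v'(\sigma)\|+|\vartheta(\lambda(v))-\vartheta(\lambda(v'))|. \tag{1}$$

The supremum is over the common domain. The weight $w:[0,\infty)\to(0,1]$ is non-increasing and tends to zero. The function $\vartheta$ is bounded, continuous, and strictly increasing, and $\vartheta(\infty)$ is its limit. As in [10] (Proposition 1), we take $w$ and $\vartheta$ so that $\overline{V^{\rm res}}=V^{\rm res}\cup V$ is a compact metric space in which $V^{\rm res}$ is dense.

A *target* is a uniformly continuous functional $f^*:V^{\rm res}\to\mathbb R$, which we extend continuously to $\overline{V^{\rm res}}$. The starting point of this paper is the following result ([10], Theorems 1 and 3).

**Proposition 1.** *Let $f:V^{\rm res}\to\mathbb R^m$ be bounded. Every target is a uniform limit of polynomials in $f$ if and only if $f$ has a uniformly continuous left inverse. In that case, the discontinuities of $f$ are dense.*

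Our reservoirs are differential equations with a continuous vector field $\phi:\mathbb R^m\times\mathbb R^n\to\mathbb R^m$:

$$\dot x(\sigma)=\phi(x(\sigma),v(\sigma)),\qquad x(-\lambda(v))=x_0,\qquad f(x_0,v)=x(0). \tag{2}$$

**Definition 1.** System (2) is *well posed* on a compact set $X_0$ if it has exactly one solution for each $x_0\in X_0$ and $v\in V^{\rm res}$, and all these solutions remain in one compact set $X$. It is *stable* if, in addition, for every $\varepsilon>0$ there is $\delta>0$ such that

$$\lambda(v)=\lambda(v'),\quad \|x_0-x_0'\|+d(v,v')<\delta\quad\Longrightarrow\quad\|f(x_0,v)-f(x_0',v')\|<\varepsilon .$$

For a well-posed system, $f$ is continuous by uniqueness and the Arzelà–Ascoli theorem. Proposition 1 therefore excludes uniform universality. Stability combines fading memory with Lyapunov stability, uniformly in time and input. It rules out sensitive dependence on the initial state, and hence chaos.

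**Definition 2.** A well-posed system is *universal in probability* for a probability measure $\mu$ on $X_0$ if, for every target $f^*$ and $\varepsilon>0$, there is a polynomial $p$ such that

$$\mu\{x_0:\ |f^*(v)-p(f(x_0,v))|\ge\varepsilon\}<\varepsilon\qquad\text{for all } v\in V^{\rm res}\text{ with }\lambda(v)\ge\varepsilon. \tag{3}$$

The readout sees only the present state. It does not know the initial state, the elapsed time, or the present input. Some lower bound on $\lambda(v)$ is unavoidable, because an input of length zero does not affect the state.

## 3. Necessary and Sufficient Regularity for Universality

Our main result is the following.

**Theorem 1.** *For $0<\alpha\le1$, the following conditions are equivalent:*

1. *Some well-posed system (2) with a locally $\alpha$-Hölder vector field is universal in probability.*
2. *There is such a system that is stable and has dimension four.*
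3. *$\alpha<1$.*

The implication $2\Rightarrow1$ is trivial, and $1\Rightarrow3$ is proved in Section 4. The implication $3\Rightarrow2$ follows from a more precise statement. Put $\omega(r)=r\log^2(e+1/r)$, with $\omega(0)=0$. A bounded function with modulus of continuity $\omega$ is $\alpha$-Hölder for every $\alpha<1$.

**Theorem 2.** *For every $n$, there are a bounded field $\phi:\mathbb R^4\times\mathbb R^n\to\mathbb R^4$ with modulus of continuity at most a constant times $\omega$, a compact set $X_0$ with nonempty interior, and a probability measure $\mu$ on $X_0$ such that the following hold for all $A$, $K$, and $d$:*

- *(i) System (2) is well posed and stable on $X_0$.*
- *(ii) It is universal in probability for $\mu$. The readout in (3) can be chosen with $|p|\le\sup|f^*|+\varepsilon$ on $X$.*
- *(iii) There is a Borel map $g:\mathbb R^4\to\overline{V^{\rm res}}$ such that, for every $v\in V^{\rm res}$ of positive length, $g(f(x_0,v))=v$ for $\mu$-almost every $x_0$.*

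Part (iii) is an almost sure version of the left inverse in Proposition 1. The system has the form

$$\dot\theta=\nu=(1,\sqrt2),\qquad \dot y=\psi(\theta,y,v(\sigma)),\qquad(\theta,y)\in\mathbb T^2\times\mathbb R^2. \tag{4}$$

We build $\psi$ as a limit of small perturbations, each of which records the input in finer digits of $y$. To protect these digits, we maintain one property: near every point, at least one coordinate of $y$ has a velocity independent of $y$ and of the input. That coordinate carries its fine digits unchanged. Which coordinate is safe depends on the input, so we frequently copy the record into both. A random code, supplied by the phase, lets the readout recognize the copy that survived.

In the rest of this section, $|\cdot|$ is the maximum norm. Put $\omega_0(r)=r\log^{3/2}(e+1/r)$. A function is *regular* if it is bounded and its modulus of continuity is at most a constant times $\omega_0$. A family is *uniformly regular* if the bound and the constant are common to its members.

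Both $\omega_0$ and $\omega$ are increasing, and their ratios to $r$ are decreasing. Hence, uniform regularity is preserved by sums, products, precomposition with uniformly Lipschitz maps, and the scalings $G\mapsto\delta G(\cdot/\delta)$ with $0<\delta\le1$. Define the complete norm

$$\|G\|_\omega=\sup|G|+\sup_{z\ne z'}\frac{|G(z)-G(z')|}{\omega(|z-z'|)} .$$

Because $\omega_0(r)/\omega(r)\to0$ as $r\to0$, we have the following fact:

**(R)** A uniformly regular family that tends to zero uniformly also tends to zero in $\|\cdot\|_\omega$.

Let $\rho(z)=\operatorname{sgn}(z)\,\omega_0(\min\{|z|,1\})$. This function is regular and non-decreasing, and $\Theta=\int_0^2dz/\rho(z)$ is finite. Choose Lipschitz functions $b_1,b_2:\mathbb T\to[0,\infty)$ with disjoint supports and with integral $\Theta$. The initial field is

$$\psi^0_j(\theta,y,a)=-b_j(\theta_1)\rho(y_j)\qquad(j=1,2).$$

Under $\psi^0$, the norm $|y|$ does not increase, and every solution with $|y|\le2$ reaches zero within one unit of time.

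**Definition 3.** A field $\psi:\mathbb T^2\times\mathbb R^2\times\mathbb R^n\to\mathbb R^2$ is *admissible* if the following hold:

- (a) $\psi$ is regular, and $\sup|\psi-\psi^0|<1$.
- (b) There is $L\ge0$ such that $\psi_j(\theta,y,a)-\psi_j(\theta,y',a)\le L|y-y'|$ whenever $y_j\ge y_j'$, for $j=1,2$.
- (c) Every point has a neighborhood on which $\psi_1$ or $\psi_2$ is a function of $\theta$ alone.
- (d) For some closed arc $J\subset\mathbb T$ of positive length, $\psi=\psi^0$ whenever $\theta$ lies in the *gate* $\{(0,s)+r\nu: s\in J,\ 0\le r\le1\}$.

The field $\psi^0$ is admissible with $L=0$.

**Lemma 1.** *Let $\psi$ be admissible, and let $\psi'$ be continuous with $\sup|\psi-\psi'|\le\Delta$. Any solutions $y$ and $y'$ of these fields, with the same phase and input, satisfy*

$$|y(t)-y'(t)|\le(|y(0)-y'(0)|+\Delta t)\,e^{Lt}\qquad(t\ge0). \tag{5}$$

*Moreover, if $\sup|\psi'-\psi^0|\le1$ and $|y'(0)|\le1$, then $|y'(t)|\le2$ for all $t\ge0$.*

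**Proof of Lemma 1.** By (b), each $|y_j-y'_j|$ has derivative at most $L|y-y'|+\Delta$ almost everywhere. So does their maximum, and Gronwall's inequality gives (5).

Now take $\psi=\psi^0$. Comparison on $[0,1]$ gives $|y'|\le2$ there. If $|y'(t-1)|\le2$, comparison on $[t-1,t]$ gives $|y'(t)|\le1$. Induction completes the proof. $\square$

In particular, an admissible field has unique forward solutions. For $|y_0|\le1$, let $Y^\psi(\theta,y_0,v)$ be the value at time zero of the solution of

$$\dot y(\sigma)=\psi(\theta+\sigma\nu,y(\sigma),v(\sigma)),\qquad y(-\lambda(v))=y_0 .$$

We omit $y_0$ when it is zero. Since $\sqrt2$ is irrational, there is $R(\psi)<\infty$ such that every phase trajectory of that duration passes through the whole gate. At the exit of the gate, $y=0$. Thus, for $\lambda(v)\ge R(\psi)$, the value $Y^\psi$ depends only on $\theta$ and on $v|_{[-R(\psi),0]}$. This also defines $Y^\psi$ for inputs of infinite length.

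For an integer $k\ge1$, let $V_k$ be the set of $k$-Lipschitz inputs with values in $[-k,k]^n$ and length in $[1/k,\infty]$. Inputs $v,v'$ of lengths $t,t'$ are *$k$-close* if

$$|\min\{t,k\}-\min\{t',k\}|\le\frac1k,\qquad |v(\sigma)-v'(\sigma)|\le\frac1k\quad(-\min\{t,t',k\}\le\sigma\le0).$$

**Definition 4.** A map $Y:\mathbb T^2\times V_k\to\mathbb R^2$ has *resolution $k$* if there is a finite family of pairs $(C,U)$ with the following properties:

- The sets $C\subset\mathbb T^2\times\mathbb R^2$ are compact and pairwise disjoint.
- Each $U\subset V_k$ consists of pairwise $k$-close inputs.
- For every $v\in V_k$ and all $\theta$ outside a set of Lebesgue measure at most $2^{-k}$, which may depend on $v$, some pair satisfies $(\theta,Y(\theta,v))\in C$ and $v\in U$.

The next lemma is the main step of the construction.

**Lemma 2.** *For every admissible $\psi$, every $k\ge1$, and every $\Delta>0$, there is an admissible $\psi'$ such that $\|\psi'-\psi\|_\omega<\Delta$ and $Y^{\psi'}$ has resolution $k$.*

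**Proof of Lemma 2.** We may assume that $\Delta<1-\sup|\psi-\psi^0|$. Put

$$\varepsilon=2^{-k-3},\qquad B=\max\{2,\ k,\ 1+\sup|\psi^0|\}.$$

For any admissible field and any input in $V_k$, the phase, the state $y$, and the input move with speed at most $B$. We choose the parameters in the order $J,\tau,M,h,Q,\delta$.

*Step 1: Coordinates on the torus.* For $s\in J$, let $N(s)$ be the first return time to $J$ under rotation by $\sqrt2$. Shrink $J$ so that $(k+2)|J|\le\varepsilon$ and $N\ge3$. The function $N$ is bounded, say by $R$. After finitely many points are removed, $J$ is a finite union of open intervals $I$ on which $N$ is constant. The *towers*

$$\{(0,s)+r\nu:\ s\in I,\ 0<r<N\}$$

are disjoint and cover $\mathbb T^2$ up to a null set. On each tower, the *height* $r$ and the *seed* $s$ are area-preserving coordinates, and (4) gives $\dot r=1$ and $\dot s=0$. We regard $I$ as a real interval. The gate meets a tower in the heights $r\le1$.

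Let $Z=[-3,3]^2\times[-k-1,k+1]^n$. By (c) and the Lebesgue number lemma, we can choose $\tau\le1/(5k^2)$, with $1/\tau$ an integer, that has the following property. For each $(\theta,c)\in\mathbb T^2\times Z$, there is an index $j(\theta,c)$ such that

$$\psi_{j(\theta,c)}\text{ is a function of the phase alone on the ball of radius }5B\tau\text{ about }(\theta,c). \tag{6}$$

Choose an integer $M\ge(n+4)R/(\tau\varepsilon)$. For $0<h\le\tau$, put $\eta=h/(4MB)$, so that $\eta\le\varepsilon\tau$. In each tower, *window $i$* is the interval of heights $(i\tau,i\tau+\eta)$, where $i$ is an integer with $1\le i\tau<N-1$. Divide each window into $M$ equal parts, numbered $\ell=0,\dots,M-1$. The closed middle third of part $\ell$ is *slot $(i,\ell)$*.

*Step 2: Flattening the field in the slots.* Let $S:\mathbb R\to\mathbb R$ equal the nearest integer when $\langle z\rangle\le\frac12-\frac1{8M}$, and interpolate linearly elsewhere. Put

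$$S_\ell(z)=h\left[\frac\ell M+S\left(\frac zh-\frac\ell M\right)\right].$$

These functions are non-decreasing, satisfy $|S_\ell(z)-z|\le h$, and have a Lipschitz constant independent of $h$.

The *centers of grid $\ell$* are the points $c\in(h\ell/M+h\mathbb Z)^{n+2}$. The *cell* and the *core* of $c$ are the closed cubes about $c$ with half-sides $\frac h2-\frac h{8M}$ and $\frac h2-\frac h{4M}$, respectively. A real number is at distance less than $h/(2M)$ from $h(\ell/M+\frac12+\mathbb Z)$ for at most one $\ell$. Therefore:

**(G)** For each point of $\mathbb R^{n+2}$, all but at most $n+2$ of the grids have a center within $\frac h2-\frac h{2M}$ of that point.

In each $I$, choose a compact interval $I'$ of length $(1-\varepsilon)|I|$. Let $\kappa:\mathbb T^2\to[0,1]$ be a Lipschitz function, independent of $h$, that has compact support in the towers and equals one when $1\le r\le N-1$ and $s\in I'$. Let $\kappa_{i\ell}(r)$ be the trapezoidal function that equals one on slot $(i,\ell)$ and vanishes outside part $\ell$ of window $i$.

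Define a self-map $\Phi_h$ of $\mathbb T^2\times\mathbb R^{n+2}$ as follows. Outside the towers, it is the identity. Inside a tower, it keeps $r$ fixed and acts on $s$ and on each coordinate $z$ of $(y,a)$ by

$$s\mapsto s+\kappa(\theta)\,(S_0(s)-s),\qquad z\mapsto z+\kappa(\theta)\sum_{i,\ell}\kappa_{i\ell}(r)\,(S_\ell(z)-z).$$

For small $h$, the seed stays in $I$. The map $\Phi_h$ moves points by at most $h$. Its Lipschitz constant is bounded independently of $h$, because the slopes of the $\kappa_{i\ell}$, which are $O(1/h)$, multiply terms of size at most $h$.

Put $\tilde\psi=\psi\circ\Phi_h$. By (R), $\|\tilde\psi-\psi\|_\omega<\Delta/2$ for small $h$, so (a) holds. Property (b) holds because $\Phi_h$ acts on each coordinate of $y$ by a non-decreasing Lipschitz function. Property (c) holds because $\Phi_h$ is continuous and the new phase depends only on the old phase. In the gate, $\Phi_h$ changes only the seed, on which $\psi^0$ does not depend, so (d) holds. Thus, $\tilde\psi$ is admissible.

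A *strip* is a set $\{1\le r\le N-1,\ s\in P\}$, where $P$ is a nondegenerate intersection of $I'$ with a maximal interval on which $S_0$ is constant. We fix $h$ so small that, in addition, these intervals $P$ cover at least the fraction $1-2\varepsilon$ of each $I$.

On a strip, $\tilde\psi$ does not depend on $s$, and we write it as $\tilde\psi(r,y,a)$. If $r$ is in slot $(i,\ell)$ and $(y,a)$ is in the cell of a center $c$ of grid $\ell$, then

$$\tilde\psi(r,y,a)=\tilde\psi(r,c). \tag{7}$$

Statement (6) remains true for $\tilde\psi$, with the same indices and with radius $4B\tau$.

*Step 3: The recorder.* Fix a strip. A *word at window $i$* is a nonempty sequence $\mathbf c=(c_{i_0},\dots,c_i)$ of grid centers in $Z$, indexed by consecutive windows ending at $i$. Let $W$ bound the number of words at any window, and choose an integer $Q\ge4W(R/\tau+1)/\varepsilon$. A *key* assigns to each window $i$:

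- a grid number $\ell_i\in\{0,\dots,M-1\}$;
- a shift $\zeta_i\in\{0,\frac1M,\dots,\frac{M-1}M\}$;
- a code $\xi_i(\mathbf c)\in\{0,\frac1Q,\dots,\frac{Q-1}Q\}$ for every word $\mathbf c$ at window $i$.

There are finitely many keys. Divide $P$ into intervals of equal length, one for each key. For each key, let $\chi(s)\in[0,1]$ be a Lipschitz cutoff supported in the interior of its interval and equal to one on the closed *central part* of relative length $1-\varepsilon$.

Fix a key and $0<\delta\le1$. Call slot $(i,\ell_i)$ *active*, and write it as $[r_i^-,r_i^+]$. For a word $\mathbf c$ at window $i$ with last entry $c$, define its predicted position

$$\pi_j(\mathbf c,r)=\delta\,\xi_i(\mathbf c)+\int_{r_i^-}^r\tilde\psi_j(r',c)\,dr'\qquad(j=1,2). \tag{8}$$

At height $r$, a state $y$ *matches $\mathbf c$ in coordinate $j$* if $y_j-\pi_j(\mathbf c,r)\in\delta\mathbb Z$. It *misses $\mathbf c$* if $\langle(y_j-\pi_j(\mathbf c,r))/\delta\rangle\ge1/Q$ for both $j$.

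We need three $1$-periodic functions. Let $\Lambda(z)=\max\{0,1-Q\langle z\rangle\}$. Let $E$ be Lipschitz with $E(z)=z$ on $[0,1-1/Q]$. Let $\hat\rho$ equal $\rho$ for $|z|\le\frac12-\frac1{2M}$ and interpolate linearly on the rest of the period.

Consider a window $i$ and a center $c\in Z$ of grid $\ell_i$. Let $\theta_i$ be the phase with height $i\tau$ whose seed is the midpoint of $P$. Put $j=j(\theta_i,c)$, and let $j'$ be the other index. Define

$$F(z)=\xi_i((c))+\sum_{\mathbf c}\big[\xi_i(\mathbf cc)-\xi_i((c))\big]\,\Lambda\!\left(z-\frac{\pi_j(\mathbf c,r_i^-)}\delta\right). \tag{9}$$

Here $(c)$ is the word with the single entry $c$, and $\mathbf cc$ is $\mathbf c$ with $c$ appended. The sum is over the words at window $i-1$ and is empty for the first window. Thus, $F$ is designed to read an old word and return the code of its extension. If it recognizes no word, it starts a new one.

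With the unit vectors $\mathbf e_1,\mathbf e_2$, define six fields of $z=(z_1,z_2)$:

$$\begin{aligned}
G_1&=\zeta_i\mathbf e_{j'},& G_2&=-\Theta\hat\rho(z_{j'})\mathbf e_{j'},& G_3&=F(z_j)\mathbf e_{j'},\\
G_4&=\zeta_i\mathbf e_{j},& G_5&=-\Theta\hat\rho(z_{j})\mathbf e_{j},& G_6&=E(z_{j'})\mathbf e_{j}.
\end{aligned}$$

Let $\gamma_1,\dots,\gamma_6\ge0$ be Lipschitz functions of $r$ with integral one. We take their supports to be disjoint intervals that lie, in this order, in the interior of the active slot. Let $\chi_c(y,a)\in[0,1]$ be a Lipschitz cutoff that equals one on the core of $c$ and is supported in the interior of its cell. None of these cutoffs depends on $\delta$.

We obtain $\psi'$ by adding to $\tilde\psi$ the terms

$$\delta\,\chi(s)\,\chi_c(y,a)\,\gamma_l(r)\,G_l(z),\qquad z=\frac1\delta\left(y-\int_{r_i^-}^r\tilde\psi(r',c)\,dr'\right), \tag{10}$$

for all strips, keys, windows, centers, and $l=1,\dots,6$.

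The number of terms is finite and independent of $\delta$. The bound and the Lipschitz constant of $F$ are also independent of $\delta$. Hence, the terms are uniformly regular and of size $O(\delta)$. By (R), we can fix $\delta$ so that $\|\psi'-\tilde\psi\|_\omega<\Delta/2$, and (a) holds.

The fields $G_2$ and $G_5$ satisfy the inequality in (b), because $\hat\rho$ becomes non-decreasing after a linear function is added. The other $G_l$ are Lipschitz. For bounded fields, the inequality is preserved by sums and by nonnegative Lipschitz cutoffs, so (b) holds.

The terms (10) have pairwise disjoint compact supports. Near a point of one support, both components of $\tilde\psi$ depend only on $r$ by (7), and only one component is modified. Near any other point, $\psi'=\tilde\psi$. This proves (c). The gate is unchanged, so $\psi'$ is admissible.

*Step 4: Probability of a correct record.* Fix $v\in V_k$ of length $t$, a strip, and a height $r\in[k+1,N-1]$ such that neither $r$ nor $r-t$ lies in a window. Consider the solution that defines $Y^{\psi'}(\theta,v)$ for the phase $\theta$ with coordinates $(r,s)$. We parametrize it by height, so its input is $u(r')=v(r'-r)$.

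This solution vanishes at $r_0=\max\{1,r-t\}$. Indeed, it either starts at $r_0$, or starts from zero inside the gate, or passes through the whole gate. Therefore, if $s$ is in a central part, the solution on $[r_0,r]$ depends on $s$ only through the key. We take the key uniformly at random, so that all its entries are independent and uniform.

Let $i_0,\dots,i_1$ be the windows contained in $[r_0,r]$. There is at least one, since $r-r_0\ge1/k\ge5\tau$. Given that the earlier windows in this list succeed, we say that window $i$ *succeeds* if the following hold:

- (S1) The point $(y,u)(i\tau)$ is within $\frac h2-\frac h{2M}$ of a center $c_i$ of grid $\ell_i$.
- (S2) The state $y(r_i^-)$ misses every word at window $i-1$, except for $\mathbf c_{i-1}=(c_{i_0},\dots,c_{i-1})$ when $i>i_0$.
- (S3) $\langle y_j(r_i^-)/\delta+\zeta_i\rangle\le\frac12-\frac1{2M}$ for $j=1,2$.

Under (S1), we have $c_i\in Z$ by Lemma 1. Moreover, $(y,u)$ stays in the core of $c_i$ throughout the window, because $B\eta=h/(4M)$.

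First, we show that a match is transported between slots. Suppose that $y(r_i^+)$ matches $\mathbf c_i$ in both coordinates. Until the next active slot or the height $r$, whichever comes first, the field is $\tilde\psi$. During this time, the points $(\theta,y,u)$ and $(\theta,c_i)$ stay within $3B\tau$ of $(\theta_i,c_i)$. They also stay within $3B\tau$ of $(\theta_{i+1},c_{i+1})$ if $i<i_1$ and (S1) holds for $i+1$. For the index $j$ that (6) assigns to either of these two points, we obtain

$$\frac d{dr'}\big[y_j(r')-\pi_j(\mathbf c_i,r')\big]=\tilde\psi_j(r',y,u)-\tilde\psi_j(r',c_i)=0. \tag{11}$$

Hence, the match in that coordinate persists.

Next, we show by induction that $y(r_i^+)$ matches $\mathbf c_i$ in both coordinates if windows $i_0,\dots,i$ succeed. By (7) and (10), the equation in the active slot is $\dot z=\sum_l\gamma_lG_l(z)$, with $z(r_i^-)=y(r_i^-)/\delta$. If $i=i_0$, every factor $\Lambda$ in (9) vanishes at $z_j(r_i^-)$ by (S2). If $i>i_0$, the factor for $\mathbf c_{i-1}$ equals one by (11), and the others vanish. In both cases,

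$$F(z_j(r_i^-))=\xi_i(\mathbf c_i).$$

By (S3) and the definition of $\Theta$, the fields $G_1$ and $G_2$ move $z_{j'}$ exactly to an integer. The field $G_3$ then adds $\xi_i(\mathbf c_i)$ to it. In the same way, $G_4$ and $G_5$ move $z_j$ to an integer, and $G_6$ adds $\xi_i(\mathbf c_i)$. This is the required match. The computation also shows that, among the codes at window $i$, the solution up to the next active slot depends only on $\xi_i(\mathbf c_i)$.

To estimate the probability of success, we reveal the key gradually. We begin with $\ell_{i_0-1}$, if that window exists. For $i=i_0,i_0+1,\dots$, and until a failure occurs, we reveal the following entries in order.

1. We reveal $\ell_i$. The point $(y,u)(i\tau)$ is already determined. By (G), (S1) fails with conditional probability at most $(n+2)/M$.
2. We reveal the codes at window $i-1$ that are still unknown. The state $y(r_i^-)$ and the relevant integrals in (8) are already determined. For each word and each coordinate, at most two of the $Q$ code values prevent a miss. Thus, (S2) fails with conditional probability at most $4W/Q$.
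3. We reveal $\zeta_i$. Each coordinate excludes at most one value, so (S3) fails with conditional probability at most $2/M$.
4. We reveal $\xi_i(\mathbf c_i)$.

Finally, we reveal the remaining codes at window $i_1$. As in item 2, $y(r)$ misses all the corresponding words except with conditional probability $4W/Q$. There are at most $R/\tau$ windows. By (11) and the choices of $M$ and $Q$, the following event has probability at least $1-2\varepsilon$:

**(E)** All the windows succeed, $y(r)$ matches $\mathbf c_{i_1}$ in some coordinate, and $y(r)$ misses every other word at window $i_1$.

*Step 5: The pairs $(C,U)$.* We define one pair for each strip, key, window $i$, and word $\mathbf c=(c_{i_0},\dots,c_i)$.

Let $C$ consist of the points $(\theta,y)$ for which $r\in[i\tau+\eta,(i+1)\tau]$, the seed is in the central part for the key, $|y|\le2$, and $y$ matches $\mathbf c$ in some coordinate and misses every other word at window $i$. These sets are compact. They are pairwise disjoint, because different strips, keys, or windows give disjoint sets of phases, and a state cannot both match and miss a word.

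Write $a_l$ for the input component of $c_l$. Let $U$ consist of the inputs $v\in V_k$ for which some $r\in[i\tau,(i+1)\tau]$ with $r\ge k+1$ satisfies

$$(i_0-1)\tau<\max\{1,r-\lambda(v)\}\le i_0\tau,\qquad |v(l\tau-r)-a_l|\le h\quad(i_0\le l\le i).$$

We check that any $v,v'\in U$, with corresponding heights $r,r'$, are $k$-close. The numbers $\min\{\lambda(v),r-1\}$ and $\min\{\lambda(v'),r'-1\}$ differ by at most $2\tau$. So do their minima with $k$, which are $\min\{\lambda(v),k\}$ and $\min\{\lambda(v'),k\}$. If $-\min\{\lambda(v),\lambda(v'),k\}\le\sigma\le0$, then some $l\tau$ with $i_0\le l\le i$ is within $\tau$ of $r+\sigma$, and hence within $2\tau$ of $r'+\sigma$. Therefore,

$$|v(\sigma)-v'(\sigma)|\le3k\tau+2h\le5k\tau\le1/k .$$

For a given $v$, the event (E) places the state in a set $C$ whose partner $U$ contains $v$. The remaining phases have measure at most:

- $\varepsilon$, for heights outside $[k+1,N-1]$;
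- $3\varepsilon$, for seeds outside the central parts;
- $2\varepsilon$, for heights such that $r$ or $r-t$ lies in a window;
- $2\varepsilon$, for the failure of (E).

The last bound follows from Step 4 and Fubini's theorem, because the central parts of a strip have equal lengths. The total is $8\varepsilon=2^{-k}$, which proves Lemma 2. $\square$

We now pass to the limit.

**Proof of Theorem 2.** Starting from $\psi^0$, we use Lemma 2 to choose admissible fields $\psi^k$ such that $Y^{\psi^k}$ has resolution $k$. Once $\psi^k$ is chosen, let $L_k$ be its constant in (b), and let $R_k=\max\{k,R(\psi^k)\}$. Choose $0<\varepsilon_k\le2^{-k}$ smaller than half the distance between any two of its sets $C$. Put $\Delta_k=\varepsilon_k/(R_ke^{L_kR_k})$. We require

$$\|\psi^{k+1}-\psi^k\|_\omega\le2^{-k-1}\min\{1,\Delta_1,\dots,\Delta_k\}.$$

The limit $\psi$ has finite norm and satisfies $\sup|\psi-\psi^0|\le1$ and $\sup|\psi-\psi^k|\le\Delta_k$.

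Solutions for $\psi$ exist by Peano's theorem. By (5), two solutions with the same initial value stay within $\varepsilon_k$ of the solution for $\psi^k$ during a time $R_k\ge k$. Since $k$ is arbitrary, they coincide. Hence, $Y=Y^\psi$ is defined for inputs of finite length. We claim that

$$|Y(\theta,y_0,v)-Y^{\psi^k}(\theta,y_0,v)|\le\varepsilon_k\qquad(|y_0|\le1) \tag{12}$$

for inputs of every length.

For $\lambda(v)\le R_k$, this is (5). Otherwise, take a time in $[-R_k,-1]$ at which the phase enters the gate of $\psi^k$. Restart the equation for $\psi^k$ at that time from the state of the solution for $\psi$. This state has norm at most two by Lemma 1. The restarted solution is therefore zero at the exit of the gate, as is the original solution for $\psi^k$. Both end at $Y^{\psi^k}(\theta,y_0,v)$, so (5) gives (12).

By (12), $Y$ extends to inputs of infinite length as the limit over truncations, independently of $y_0$, and (12) still holds. Each $Y^{\psi^k}$ depends on a bounded time interval, so it is continuous on the compact space $\mathbb T^2\times[-1,1]^2\times\overline{V^{\rm res}}$. Hence, the uniform limit $Y$ is uniformly continuous there. Enlarging the sets $C$ by $\varepsilon_k$ in the $y$-direction keeps them disjoint. Thus, $Y$ has resolution $k$ for every $k$.

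Identify $\mathbb R^4$ with $\mathbb C^2$, and put

$$\iota(\theta,y)=\big((4+y_1)e^{2\pi\mathrm i\theta_1},\ (4+y_2)e^{2\pi\mathrm i\theta_2}\big).$$

This is a diffeomorphism from $\mathbb T^2\times(-4,\infty)^2$ onto an open set. Let $\phi$ be the image of the field $(\nu,\psi)$ under $\iota$, multiplied by a smooth cutoff that has compact support in this open set and equals one for $|y|\le3$. Then $\phi$ is bounded and has the stated modulus of continuity. Let $X_0=\iota(\{|y|\le1\})$ and $X=\iota(\{|y|\le2\})$. Let $\mu$ be the law of $\iota(\theta_0,0)$ with $\theta_0$ uniform. None of these objects depends on $A$, $K$, or $d$.

*Proof of (i):* By Lemma 1, solutions from $X_0$ stay in $X$, where the cutoff has no effect. Therefore, the system is well posed, and

$$f(\iota(\theta_0,y_0),v)=\iota(\theta,Y(\theta,y_0,v)),\qquad\theta=\theta_0+\lambda(v)\nu. \tag{13}$$

Stability follows from the uniform continuity of $Y$.

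*Proof of (ii):* For large $k$, the set $V_k$ contains every element of $\overline{V^{\rm res}}$ of length at least $1/k$. By (1), any two $k$-close elements of $\overline{V^{\rm res}}$ are at distance at most some $D_k$, where $D_k\to0$. For each pair $(C,U)$ of resolution $k$, choose $v_C\in U\cap\overline{V^{\rm res}}$, or any element of $\overline{V^{\rm res}}$ if this intersection is empty. Let $g_k$ equal $v_C$ on $\iota(C)$ and a fixed input elsewhere. For every $v\in\overline{V^{\rm res}}$ with $\lambda(v)\ge1/k$, and for uniform $\theta$, the point $x=\iota(\theta,Y(\theta,v))$ satisfies

$$x\in\bigcup\iota(C),\qquad d(g_k(x),v)\le D_k \tag{14}$$

with probability at least $1-2^{-k}$. Under $\mu$, the phase $\theta$ in (13) is uniform.

Given $f^*$ and $\varepsilon$, take $k>1/\varepsilon$ so large that $f^*$ varies by less than $\varepsilon/2$ over distances at most $D_k$. The function $f^*\circ g_k$ is constant on each of the disjoint compact sets $\iota(C)$. By Tietze's theorem, its restriction to their union has a continuous extension bounded by $\sup|f^*|$. By the Weierstrass theorem, some polynomial $p$ is within $\varepsilon/2$ of this extension on $X$. Then (14) gives (3).

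*Proof of (iii):* Let $g=\lim g_k$ where the limit exists, and let $g$ be a fixed input elsewhere. This map is Borel. For each $v$ of positive length, the Borel–Cantelli lemma shows that, almost surely, (14) holds for all large $k$. Hence, $g(x)=v$ almost surely, which proves Theorem 2. $\square$

The same reservoir is universal for random inputs. Part (i) below is a continuous-time analogue of the $L^q$-universality in [5], with one reservoir for all targets, accuracies, and input laws. Part (ii) requires no randomness in the reservoir.

**Corollary 1.** *The system of Theorem 2 has the following properties:*

- *(i) Let $v$ be a random element of $V$, let $\theta$ be uniform and independent of $v$, and let $x=\iota(\theta,Y(\theta,v))$ be the resulting state. If $H$ is Borel and $H(v)\in L^q$ with $1\le q<\infty$, then $H(v)$ is an $L^q$-limit of polynomials in $x$.*
- *(ii) For every target $f^*$ and $\varepsilon>0$, there is a polynomial $p$ with the following property. Let $u$ be any weakly mixing stationary process whose histories $u_t=u(t+\cdot)|_{(-\infty,0]}$ lie in $V$. Then, almost surely, every solution with $x(0)\in X_0$ satisfies*

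$$\lim_{T\to\infty}\frac1T\int_0^T|f^*(u_t)-p(x(t))|\,dt\le\varepsilon .$$

**Proof of Corollary 1.** Statement (14) includes inputs of infinite length. By the Borel–Cantelli lemma and Fubini's theorem, $H(v)=H(g(x))$ almost surely. Polynomials are dense in $L^q$ of the compactly supported law of $x$, which proves (i).

For (ii), the bounded readout in the proof of Theorem 2 can be chosen so that the continuous function

$$D(\theta,v)=|f^*(v)-p(\iota(\theta,Y(\theta,v)))|$$

satisfies $\int D(\theta,v)\,d\theta\le\varepsilon$ for all $v\in V$. The product of a weakly mixing flow and the ergodic flow $\dot\theta=\nu$ is ergodic. By Birkhoff's theorem, almost surely, the time average of $D(\theta_0+t\nu,u_t)$ converges to its mean for almost every $\theta_0$. These averages are equicontinuous in $\theta_0$, so they converge for every $\theta_0$. Finally, (12) shows that $|f^*(u_t)-p(x(t))|-D(\theta_0+t\nu,u_t)$ tends to zero. $\square$

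## 4. Necessary Properties of a Universal Reservoir

The reservoir of Section 3 is not Lipschitz, has a continuously distributed initial state, and never forgets its initial phases. In this section, we show that each of these features is necessary in every finite dimension.

**Theorem 3.** *Suppose that System (2) is well posed on $X_0$ and universal in probability for $\mu$. Then the following hold:*

- *(i) The field $\phi$ is not locally Lipschitz as a function of the state and the input.*
- *(ii) The measure $\mu$ has no atom.*
- *(iii) The quantity $\sup\{\|f(x_0,v)-f(x_0',v)\|: x_0,x_0'\in X_0,\ \lambda(v)=t\}$ does not tend to zero as $t\to\infty$.*

The topological argument of [10] cannot give (i), because it does not distinguish Lipschitz maps from the continuous maps of Theorem 2. We use the following lemma instead. Related obstructions to almost everywhere injectivity appear in [12,17], and we include a proof of the form that we need.

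**Lemma 3.** *Let $F:(-1,1)^{m+1}\to\mathbb R^m$ be locally Lipschitz. There is no sequence of $C^1$ maps $p_l:\mathbb R^m\to\mathbb R^{m+1}$ such that $p_l(F(\beta))\to\beta$ for almost every $\beta$.*

**Proof of Lemma 3.** Suppose that such a sequence exists. By composing each component with a bounded smooth function that is the identity on $[-1,1]$, we may assume that the $p_l$ are uniformly bounded. For locally Lipschitz functions $g_0,\dots,g_k$, mollification gives

$$\mathrm d(g_0\,\mathrm dg_1\wedge\dots\wedge\mathrm dg_k)=\mathrm dg_0\wedge\mathrm dg_1\wedge\dots\wedge\mathrm dg_k \tag{15}$$

in the sense of distributions.

Let $0\le k\le m$, and suppose that every wedge product of $k+1$ of the forms $\mathrm dF_1,\dots,\mathrm dF_m$ vanishes almost everywhere. This holds for $k=m$, because a factor must repeat. Let $\Omega$ be a product of $k$ of these forms, with $\Omega=1$ when $k=0$.

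By (15) and the chain rule, $\mathrm d((p_{l,i}\circ F)\,\Omega)=0$ for every component $i$. Dominated convergence gives $\mathrm d(\beta_i\Omega)=0$. By (15) again, $\mathrm d\beta_i\wedge\Omega=0$ almost everywhere for all $i$. Since $k<m+1$, this forces $\Omega=0$ almost everywhere. Descending from $k=m$ to $k=0$, we obtain $1=0$, a contradiction. $\square$

**Proof of Theorem 3.** Choose tent functions $T_1,\dots,T_{m+1}$ of height one, with disjoint supports in $[-1,0]$ and with peaks at $\sigma_1,\dots,\sigma_{m+1}$. Choose $a_0$ and $a_1\ne0$ with $a_0\pm a_1\in A$. If $a_1$ is small enough, then

$$v_{\beta,t}(\sigma)=a_0+a_1\sum_i\beta_iT_i(\sigma)\qquad(-t\le\sigma\le0)$$

belongs to $V^{\rm res}$ for all $\beta\in[-1,1]^{m+1}$ and $t\ge1$. The targets

$$f_i^*(v)=\frac{\big(v(\max\{\sigma_i,-\lambda(v)\})-a_0\big)\cdot a_1}{\|a_1\|^2}$$

satisfy $f^*_i(v_{\beta,t})=\beta_i$. By universality, there are polynomial maps $p_l$ such that, in the maximum norm,

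$$\mu\{x_0:\ |p_l(f(x_0,v_{\beta,t}))-\beta|\ge2^{-l}\}<2^{-l}\qquad\text{for all }\beta\text{ and all }t\ge1. \tag{16}$$

*Proof of (i):* By (16), the Borel–Cantelli lemma, and Fubini's theorem, there is $x_0$ such that $p_l(f(x_0,v_{\beta,1}))\to\beta$ for almost every $\beta$. If $\phi$ were locally Lipschitz, then $\beta\mapsto f(x_0,v_{\beta,1})$ would be Lipschitz by Gronwall's inequality. This contradicts Lemma 3.

*Proof of (ii) and (iii):* If either statement fails, there are $l$, $t$, and $x_0$ such that

$$|p_l(f(x_0,v_{\beta,t}))-\beta|<1\qquad\text{for all }\beta\in[-1,1]^{m+1}. \tag{17}$$

Indeed, if $x_0$ is an atom, take $l\ge1$ with $2^{-l}<\mu\{x_0\}$ in (16). If (iii) fails, take $l=1$. For each $\beta$ and $t$, some initial state gives an error below $1/2$. Since $p_1$ is uniformly continuous on $X$, every initial state satisfies (17) when $t$ is large.

By the Borsuk–Ulam theorem, some $\beta$ on the boundary of the cube satisfies $f(x_0,v_{\beta,t})=f(x_0,v_{-\beta,t})$. Then (17) gives $2=|\beta-(-\beta)|<2$. This contradiction proves Theorem 3 and completes the proof of Theorem 1. $\square$

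## 5. Conclusions

We have shown that one well-posed differential equation in four dimensions is a universal reservoir in probability. It is stable, it has fading memory, and its state determines each input history almost surely. Dense discontinuities are thus the cost of forbidding failure entirely, and chaos is not needed to make failure arbitrarily unlikely. A universal system must retain some memory of its initial state, but two neutrally stable phases are enough. Among Hölder classes, universality is possible exactly below Lipschitz regularity.

The result concerns exact states and gives no useful bound on the degree of the readout. Noise would erase all but finitely many scales of the construction. Our solutions are unique forward in time but can merge, which we use to reset the memory. It remains open whether the modulus $r\log(1/r)$, which forbids merging, also admits a universal reservoir, and whether dimension four is minimal.
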